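# Auxiliary models without degeneracy: the mixing region of planar Markov random fields is connected when statistics may be added

Claude

*Autonomous unpublished manuscript*

Samplers for models with intractable normalizing constants often travel through a sequence of auxiliary models, and they can fail when the sequence meets a phase transition. We ask whether such a meeting can always be avoided. We consider translation-invariant, finite-range Markov random fields with finitely many states and no hard constraints, and call a model non-degenerate if it is exponentially weakly mixing. On $\mathbb Z^2$, we prove that any two non-degenerate models are joined by a path of non-degenerate models, provided that finitely many local statistics of longer range may be added. Under the same proviso, every compact family of non-degenerate models can be contracted to the independent model. In higher dimensions, every completely analytic model is joined to the independent model by a path of weakly mixing ones. As a consequence, any two non-degenerate models on an $N\times N$ square are linked by $O(N)$ overlapping auxiliary models, each with a rapidly mixing block Gibbs sampler.

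**AMS 2000 subject classifications:** Primary 60G60, 82B20; secondary 65C05.

**Keywords and phrases:** Auxiliary Markov chain, Markov random field, Model degeneracy, Phase transition, Spatial mixing.

## 1. INTRODUCTION

A Markov random field describes variables at the sites of a lattice, each depending directly on a few others nearby. Such fields are used for images, disease maps and networks with short ties [3]. On a finite window, the likelihood has the form

$$p(x\mid\theta)=\frac1{\kappa(\theta)}\exp\Big\{\sum_u\theta\cdot S_u(x)\Big\},\tag{1}$$

where $S_u$ is a vector of local statistics translated to the site $u$. The constant $\kappa(\theta)$ is usually intractable.

The exchange algorithm [15] cancels this constant by drawing an exact sample. Jin, Yuan and Liang [10] replace that sample by the output of an auxiliary chain, which moves among parameter points with overlapping distributions. Model degeneracy obstructs such a chain. Working with exponential random graph models, they therefore concentrate on the non-degeneracy region, which they find to have an irregular shape. They also observe that spatial modelers attribute degeneracy mainly to the parameter space, whereas graph modelers attribute it mainly to the choice of statistics.

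These observations lead to a question. The non-degeneracy region of (1) may have several components, and then every path between them contains a degenerate model. Is this an intrinsic difference between the components, or only a shortage of statistics? In the Ising model, one can pass between the two magnetized phases by going around the critical point. Physicists expect that phases of equal symmetry can generally be joined in this way, but we know of no general proof.

Several results come close.

- Dobrushin and Shlosman [7] developed complete analyticity on the *main component*, the connected component that contains the zero interaction.
- Martinelli, Olivieri and Schonmann [14] proved that weak mixing implies strong mixing on regular planar regions; see also [1, 16].
- Strongly mixing fields can be generated from independent variables by local random operations [4, 17]. Related quasi-local operations are used to compare thermal phases [18].

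The last results relate the two endpoints but do not supply a path of models. Under local operations, the intermediate laws need not even be Gibbs measures [9].

In this paper, we prove that for planar lattice models the separation is always due to a shortage of statistics. Any two exponentially weakly mixing models can be joined through translation-invariant, finite-range, exponentially weakly mixing models, once the range is allowed to grow by a finite amount. The same construction contracts whole compact families (Theorems 3.1 and 3.2). No monotonicity, symmetry, or high- or low-temperature assumption is made.

The idea is to cut the lattice into finite cells, inside which the model can be changed freely. A fixed grid of cuts is not translation invariant, and a randomly shifted grid has long-range order. We instead grow random walls that can be read from the configuration itself. Their weights are chosen so that they remain almost independent, even while they begin to percolate.

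Section 2 defines the models and the mixing conditions. Section 3 constructs the path and states the main results. Section 4 applies them to the choice of auxiliary points, and Section 5 discusses their limits. Proofs are collected in Appendix B.

## 2. LATTICE MODELS AND MODEL DEGENERACY

Let $d\ge2$, and let $\mathcal A$ be a finite alphabet containing the symbols $0$ and $1$. Distances on $\mathbb Z^d$ use the maximum norm, and $B(v,t)$ is the cube of radius $t$ about $v$.

**Potentials.** A *potential of range* $r\ge1$ is a real function $f$ of the values of a configuration on $B(0,r)$. Its translate to $u$ is $f_u$. For a finite set $V$ and a configuration $\eta$, let $\gamma^\eta_{f,V}$ be the law on configurations equal to $\eta$ outside $V$ with probabilities proportional to

$$\exp\Big\{\sum_{u:\,B(u,r)\cap V\ne\emptyset}f_u(x)\Big\}.$$

The potentials of range $r$ form a finite-dimensional space, and model (1) is the subspace $f=\theta\cdot S$. Each symbol has conditional probability bounded away from zero at every free site. We refer to this as *finite energy*.

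**Non-degeneracy.** We call $f$ *non-degenerate*, or *weakly mixing*, if there are $C,\alpha>0$ such that

$$\big\|\gamma^\eta_{f,V}-\gamma^{\eta'}_{f,V}\big\|_D\le C\sum_{u\in D}e^{-\alpha\operatorname{dist}(u,V^c)}\tag{2}$$

for all finite $D\subset V$ and all $\eta,\eta'$. The left side is the total variation distance between the marginals on $D$. Such a potential has a unique Gibbs measure $\mu_f$. Let $\mathcal N_r$ be the set of non-degenerate potentials of range $r$.

**Strong mixing.** A set is *$M$-thick* if it is a union of cubes of side $M$, in arbitrary positions. We call $f$ *strongly mixing* if there are $M,C,\alpha$ with the following property. Whenever $V$ is finite and $V^c$ is $M$-thick, the laws $\gamma^\eta_{f,V}$ and $\gamma^{\eta'}_{f,V}$ have a coupling with

$$P(x_u\ne x'_u)\le Ce^{-\alpha\operatorname{dist}(u,Y)},\qquad Y=\{y\notin V:\eta_y\ne\eta'_y\}.\tag{3}$$

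The potential is *completely analytic* [7] if the left side of (2) is at most $Ce^{-\alpha\operatorname{dist}(y,D)}$ for all finite $D\subset V$, whenever $\eta$ and $\eta'$ differ only at $y$.

**Examples.** Take the planar Ising model with a fixed coupling above its critical value and the external field as its only parameter. It is non-degenerate for large fields of either sign and degenerate at zero field, so its non-degeneracy region is disconnected.

Network models with nodes on $\mathbb Z^2$ and ties of bounded length are also covered. The symbol at a node records its ties to later nodes. Counts of edges, stars and triangles, and the geometrically weighted statistics of [10], are then sums of local functions.

## 3. A PATH OF NON-DEGENERATE MODELS

Section 3.1 compares the mixing conditions, Section 3.2 defines the path, and Section 3.3 shows that the path is non-degenerate.

### 3.1 Strong mixing in the plane

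The first lemma is a version of the results of [6, 14] for the regions we need. Its proof follows their methods.

**Lemma 3.1.** *In every dimension, complete analyticity implies strong mixing, and strong mixing implies weak mixing. If $d=2$, then weak mixing implies strong mixing, $\mathcal N_r$ is open, and the constants in (2) and (3) can be chosen uniformly on compact subsets of $\mathcal N_r$.*

### 3.2 The path

Fix a compact set $\mathcal K$ of potentials of range $r$ that satisfy (3) with common constants. We may assume that $0\in\mathcal K$ and $M>2r$. The integer $R$ will be large. Constants $c,C>0$ may change from line to line but do not depend on $R$ unless we say so. Put

$$a=\lfloor R^{3/5}\rfloor,\qquad a'=\lfloor R^{1-1/(5d)}\rfloor,\qquad z_1=R^{-d+1/(10d)}.$$

**Seeds and walls.** Let $A_v$ be the event that

- $x=1$ on the *marker* $B(v,a)$;
- $x=0$ on $B(v,a')\setminus B(v,a)$;
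- $x=0$ on the *wall* $B(v,R)\setminus B(v,R-M)$.

When $A_v$ occurs, $v$ is a *seed* of $x$. Write $s(x)$ for the set of seeds. The use of markers is borrowed from coding in ergodic theory [11].

Two sites $v,v'$ *conflict* if $A_v\cap A_{v'}=\emptyset$. A set $s$ without conflicts is *compatible*. For such a set, let $A_s=\bigcap_{v\in s}A_v$, and let $E(s)$ be the $M$-thick set of sites whose values $A_s$ prescribes. Walls may cross one another without conflict.

Put $K(s)=\bigcup_{v\in s}B(v,R)$, and call the sites outside $K(s)$ *exposed*. Join two sites outside $E(s)$ if their distance is at most $2r$. No such step crosses a wall. Hence each component either consists of exposed sites or lies inside a wall, in which case we call it a *cell*.

**Local normalizers.** Order $\mathbb Z^d$ lexicographically, and let $s_{<v}$ be the part of $s$ before $v$. For finite compatible $s$, define

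$$\ell_f(s)=\sum_{v\in s}\log\mu_f\big(A_v\mid A_{s_{<v}\cap B(v,5R)}\big).$$

For a component $D$, let $Z_g(D)$ be the sum over $x_D$ of $\exp\{\sum_{u:B(u,r)\cap D\neq\emptyset}g_u(x)\}$, with the surrounding values prescribed by $A_s$. Put

$$\Delta_\beta(D)=\log Z_{(1-\beta)f}(D)-(1-\beta)\log Z_f(D)-\beta\log Z_0(D).$$

**The five stages.** Each model on the path has formal weight

$$\exp\Big\{\sum_ug_u(x)\Big\}\,w(s(x)),$$

with $g$ and $w$ as follows. The parameter $\beta$ runs from $0$ to $1$, and $z$ runs from $e^{-R}$ to $z_1$.

| Stage | $g$ | $\log w(s)$ |
|---|---|---|
| 1 | $f$ | $\beta R\lvert s\rvert$ |
| 2 | $f$ | $(1-2\beta)R\lvert s\rvert-\beta\ell_f(s)$ |
| 3 | $f$ | $\lvert s\rvert\log z-\ell_f(s)$ |
| 4 | $f$ | $\lvert s\rvert\log z_1-\ell_f(s)+\beta R^{d+1}\lvert K(s)\rvert$ |
| 5 | $(1-\beta)f$ | $\lvert s\rvert\log z_1-(1-\beta)\ell_f(s)-\beta\ell_0(s)+R^{d+1}\lvert K(s)\rvert-\sum_{\text{cells }D}\Delta_\beta(D)$ |

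Stage 1 starts at $f$, and each stage ends where the next begins. Stage 5 ends at the endpoint of Stage 4 for the potential $0$. We complete the path by running Stages 4 to 1 backwards for that potential.

Three remarks explain the construction.

- Every model is given by a potential of range $6R$. Assign each term of $|s|$ and $\ell_f$ to its seed and each term of $|K(s)|$ to its site, and spread $\Delta_\beta(D)$ evenly over $D$.
- The term $\ell_f$ cancels the interaction that the field would otherwise induce between walls. Stages 1 and 2 switch it on while seeds are very rare. Stage 3 then raises their density until the walls enclose almost every site.
- Stage 4 penalizes the remaining exposed sites. Stage 5 removes the original interaction. The potentials $(1-\beta)f$ may be degenerate, but they now act mostly in bounded cells.

### 3.3 Mixing along the path

For the analysis only, partition $\mathbb Z^d$ into *blocks* of side $\lfloor R/2\rfloor$. Let $V$ be a finite union of blocks. A block, or a site in it, is *interior* if the block is at distance more than $20R$ from $V^c$. Since all ranges are finite, we may assume that boundary conditions contain finitely many $1$s. All seed sets are then finite.

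Write $\nabla_vF(s)=F(s\cup\{v\})-F(s)$ for $v\notin s$. Here and below, only compatible sets consistent with the boundary condition are considered. A family of functions $F^\eta$ is *negligible* if, for interior $v$ and integers $n\ge0$,

$$|\nabla_vF^\eta(s)|\le Ce^{-\sqrt R},\qquad|\nabla_vF^\eta(s)-\nabla_vF^{\eta'}(s')|\le Ce^{-\sqrt R-n}.\tag{4}$$

The second bound is required whenever $s$ and $s'$ agree on $B(v,nR)$ and either $\eta=\eta'$ or $B(v,nR)\subset V$.

**Lemma 3.2.** *For $f\in\mathcal K$, the family $F_f^\eta(s)=\log\gamma^\eta_{f,V}(A_s)-\ell_f(s)$ is negligible.*

Next we express each model as a mixture. Define

$$\tilde w(s)=\sum_{t\subset s}(-1)^{|s\setminus t|}w(t),\qquad\text{so that}\qquad w(s(x))=\sum_s\tilde w(s)\mathbf 1_{A_s}(x).$$

Call a block of $V$ *exceptional* for $s$ if it contains a point of $s$ in Stages 1 and 2, or contains none in Stages 4 and 5. No block is exceptional in Stage 3. Exceptional blocks at distance at most $5R$ are linked, and the resulting components are *clusters*. We omit the case $\beta=0$ of Stage 1, where there is nothing to prove.

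**Lemma 3.3.** *For large $R$, we have $\tilde w>0$. Hence the model on $V$ is sampled by drawing $s$ with probability proportional to $\tilde w(s)\gamma^\eta_{g,V}(A_s)$ and then drawing $x$ from $\gamma^\eta_{g,V}(\cdot\mid A_s)$. Given its non-interior points, $s$ has probability proportional to $\exp\{L(s)+F^\eta(s)\}$, where $F^\eta$ is negligible and $L$ satisfies conditions $(A_1)$ and $(A_2)$ of Appendix A.*

**Lemma 3.4.** *Let $R$ be large. For any two boundary conditions, the sets $s,s'$ of Lemma 3.3 can be coupled with a random union of blocks $O\supset V^c$ so that*

(i) *$s$ and $s'$ agree outside $O$;*

(ii) *$P(u\in O)\le C\exp\{-\operatorname{dist}(u,V^c)/(4R)\}$ for every $u$;*

(iii) *the $5R$-neighborhood of each cluster of $s$ lies in $O$ or is disjoint from $O$.*

These lemmas give the main results.

**Theorem 3.1.** *Let $d\ge2$, and let $\mathcal K$ be a compact set of potentials of range $r$ that are strongly mixing with common constants. There are $r'\ge r$ and a continuous map $H:\mathcal K\times[0,1]\to\mathcal N_{r'}$ such that $H(f,0)=f$ and $H(f,1)=0$. The constants in (2) are uniform over the image of $H$.*

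By Lemma 3.1, the theorem applies to every completely analytic potential. In the plane it applies to every compact subset of $\mathcal N_r$, which yields the following.

**Theorem 3.2.** *Let $d=2$.*

(i) *Any two potentials in $\mathcal N_r$ are joined by a polygonal path in $\mathcal N_{r'}$ for some $r'\ge r$.*

(ii) *Every continuous map from the boundary of a finite-dimensional ball into $\mathcal N_r$ extends to a continuous map from the ball into $\mathcal N_{r'}$ for some $r'\ge r$.*

Part (i) says that adding finitely many statistics to (1) puts any two non-degenerate parameter values in one component. Part (ii) rules out higher obstructions as well. If a ball of parameters has a non-degenerate boundary, a curved family with the same boundary avoids all the degenerate points inside.

## 4. AUXILIARY PARAMETER POINTS

An auxiliary chain needs neighboring models that overlap and an efficient sampler at each model. Theorem 3.2 provides both. By a *block Gibbs sampler of size $m$* on a square $\Lambda$, we mean the chain that chooses uniformly an $m\times m$ square meeting $\Lambda$ and resamples its intersection with $\Lambda$.

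**Corollary 4.1.** *Let $f$ and $f'$ be non-degenerate potentials on $\mathbb Z^2$. There are constants $C,m,r'$ with the following property. For every $N\times N$ square $\Lambda$ with $N\ge2$ and every $\eta$, there are potentials $g^{(0)}=f,\dots,g^{(k)}=f'$ of range $r'$, with $k\le CN$, whose laws $p_i=\gamma^\eta_{g^{(i)},\Lambda}$ satisfy:*

(i) *$\sum_xp_j(x)^2/p_i(x)\le2$ whenever $|i-j|=1$;*

(ii) *the block Gibbs sampler of size $m$ for each $p_i$ has mixing time at most $CN^2\log N$.*

Thus the importance weights between neighboring models have variance at most one. Taking $f'=0$ links any non-degenerate model to one whose normalizing constant is known.

## 5. DISCUSSION

For planar lattice models, we have shown that a division of the non-degeneracy region into components can always be removed by adding statistics. In this sense there is only one exponentially mixing phase, and the graph modelers' view of degeneracy reported in [10] is correct for spatial models.

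The result is an existence theorem. The range $r'$ depends on the mixing constants of the endpoints and may be very large. We do not claim that $\mathcal N_r$ is connected for fixed $r$, or that the path respects symmetries of the alphabet. Hard constraints and exchangeable random graph models are not covered.

When $d\ge3$, we assume strong mixing at the endpoints and obtain only weak mixing along the path. In particular, we do not decide whether the completely analytic interactions of [7] have components other than the main one.

## APPENDIX A

The function $L$ of Lemma 3.3 satisfies the following conditions.

$(A_1)$ $L(s)$ is a constant multiple of $|s|$ plus a sum of terms $L_\Gamma$ over the clusters $\Gamma$ of $s$. The term $L_\Gamma$ depends only on the points of $s$ within $5R$ of $\Gamma$. It depends on $\eta$ only if $\Gamma$ is within $5R$ of $V^c$.

$(A_2)$ Let $v$ be interior. In Stages 1 and 2, $\nabla_vL\le-R$. In Stage 3, $\nabla_vL=\log z$. In Stages 4 and 5, $\nabla_vL(s)\ge\log z_1$, with equality if $B(v,R)\subset K(s)$.

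We also use the theorem of Kotecký and Preiss [12]. Consider polymers $\sigma$ with a reflexive, symmetric incompatibility relation $\not\sim$ and activities $\zeta(\sigma)$, finitely many of them nonzero. Suppose that nonnegative functions $h,b$ satisfy

$$\sum_{\sigma'\not\sim\sigma}|\zeta(\sigma')|e^{h(\sigma')+b(\sigma')}\le h(\sigma)\quad\text{for every }\sigma.$$

Then the partition function equals $\exp\sum_X\Phi(X)$. The sum is over finite families $X$ of polymers connected under $\not\sim$. Each $\Phi(X)$ depends only on the activities in $X$ and is real if they are real. Moreover,

$$\sum_{X\not\sim\sigma}|\Phi(X)|\exp\Big\{\sum_{\sigma'\in X}b(\sigma')\Big\}\le h(\sigma).$$

## APPENDIX B

### Proof of Lemma 3.1

To deduce (2) from (3), let $V'$ be the union of the cubes of a fixed grid of side $M$ that lie in $V$. Condition on the values in $V\setminus V'$ and apply (3) to $V'$.

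*A local estimate.* We claim the following under complete analyticity, or under weak mixing when $d=2$. Suppose $V^c$ is $M$-thick with $M\ge4k+1$, and $\eta,\eta'$ differ only at $y\notin V$. Then the two laws can be coupled to agree outside $B(y,k)$, except with probability

$$\varepsilon_k=Ce^{-c\sqrt k}.\tag{5}$$

The constants do not depend on $M$. Under complete analyticity, take $D=V\setminus B(y,k)$ in the definition.

Now let $d=2$ and assume (2). By thickness, each row and column of $B(y,2k)$ meets $V$ in an interval. This square therefore contains $O(k)$ edges between $V$ and $V^c$. Every $u\in B(y,k)$ is within $k$ of $V^c$, so

$$\sum_{u\in V\cap B(y,k)}\chi(u)\le Ck,\qquad\chi(u)=e^{-\alpha\operatorname{dist}(u,V^c)/2}.$$

Divide $B(y,k)$ into $\lfloor\sqrt k\rfloor$ concentric shells of nearly equal width. Divide the outer half of each shell into square rings of width $2r$. For a suitable constant $C_1$, at least half of the shells contain a ring $G$ with $\sum_{G\cap V}\chi\le C_1$.

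Treat these shells from the inside out. Suppose both configurations have been revealed inside the current shell. Apply (2) to the unrevealed region and to the sites of $G\cap V$ farther than $j$ from $V^c$. The total variation distance on those sites is at most

$$CC_1e^{-\alpha j/2}+Cke^{-\alpha\sqrt k/3}.$$

This is at most $1/2$ for a large constant $j$ and large $k$. At most $C_1e^{\alpha j/2}$ sites of $G\cap V$ remain. By finite energy, the configurations can thus be made equal on $G$ with probability at least $c$.

If they are equal on $G$, the Markov property lets us make them equal everywhere outside it. Otherwise we reveal the rest of the shell and continue. This proves (5).

*From (5) to (3).* Take $m$ large, $k=\lfloor m^{1/(d+1)}\rfloor$ and $M=m$. For each cube $Q$ of side $m$, the complement of $V\cap Q$ is $M$-thick. Change a boundary condition one site at a time and compose the couplings from (5). This couples the two updates of $V\cap Q$ so that the probability of disagreement at $u$ is at most

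$$\sum_y\big(\mathbf 1\{\|u-y\|\le k\}+\varepsilon_k\big).$$

The sum is over the boundary disagreements $y$ within $2r$ of $V\cap Q$.

Apply these coupled updates to uniformly chosen cubes meeting $V$. A stationary law of the resulting chain couples $\gamma^\eta_{f,V}$ and $\gamma^{\eta'}_{f,V}$. Let $p(u)$ be its probability of disagreement at $u$.

Suppose $\operatorname{dist}(u,Y)>m+2r$. Among pairs $(Q,y)$ with $u\in Q$ and $y\notin Q$ within $2r$ of $Q$, at most $Ck^dm^{d-1}$ have $\|u-y\|\le k$. There are at most $Cm^{2d-1}$ such pairs in all. Stationarity gives

$$m^dp(u)\le C\big(k^dm^{d-1}+m^{2d-1}\varepsilon_k\big)\max_{\|y-u\|\le m+2r}p(y).$$

For large $m$ the coefficient on the right is at most $m^d/2$. Iteration proves (3).

This argument uses only the laws on subsets of one cube, and these depend continuously on $f$. It therefore holds in a neighborhood of $f$, with $2\varepsilon_k$ in place of $\varepsilon_k$. Openness and uniformity on compact sets follow. ∎

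### Two geometric facts

Points of a compatible set are more than $a'$ apart, since otherwise one marker would meet the zeros around the other. Consequently the marker of $v$ is disjoint from $E(s)$ whenever $v\notin s$ and $s\cup\{v\}$ is compatible. For interior $v$ and $g=(1-\beta)f$, finite energy gives

$$\log\gamma^\eta_{g,V}(A_v\mid A_s)\le-ca^d\le-cR^{6/5}.\tag{6}$$

Next, fix a block and a compatible set $s$. The number of sites of the block that conflict with a point of $s$ outside the block is at most

$$CR^{d-1/(5d)}.\tag{7}$$

Indeed, such a site lies within $a+a'$ of the boundary of the block or within $a$ of a wall. There are at most $CR^{d-1}a'$ sites of the first kind. At most $C(R/a')^d\le CR^{1/5}$ walls are relevant, and each accounts for at most $CR^{d-1}a$ sites.

### Proof of Lemma 3.2

Suppose $s$ and $s'$ agree on $B(v,nR)$, where $n\ge3$. We first show that

$$\big|\log\gamma(A_v\mid A_s)-\log\gamma'(A_v\mid A_{s'})\big|\le CR^de^{-\alpha(n-2)R}.\tag{8}$$

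Here either $\gamma=\gamma'=\gamma^\eta_{f,V}$ with $v$ interior, or $\gamma,\gamma'$ are Gibbs laws for $f$ in regions containing $B(v,nR)$. The latter case includes $\mu_f$.

The set $E(\{v\})$ is a union of at most $CR^d$ cubes of side $M$. Prescribe their values one cube at a time. Each resulting conditional probability is at least $c$.

At every step, the two conditionings coincide on $B(v,(n-1)R)$. Condition further on all sites outside this cube. The two free regions are then equal and have an $M$-thick complement. By (3), corresponding factors differ by at most $Ce^{-\alpha(n-2)R}$. Summing the logarithms proves (8).

The increment $\nabla_v\ell_f(s)$ depends only on $s\cap B(v,10R)$. Hence (8) gives the second bound in (4) for $n\ge10$. For $n<10$, that bound follows from the first.

For the first bound, (8) lets us replace $\gamma^\eta_{f,V}$ by $\mu_f$ and $s$ by $s\cap B(v,20R)$. By the chain rule,

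$$\log\mu_f(A_s)-\ell_f(s)=\sum_{u\in s}\Big\{\log\mu_f(A_u\mid A_{s_{<u}})-\log\mu_f(A_u\mid A_{s_{<u}\cap B(u,5R)})\Big\}.$$

By (8), every summand is at most $CR^de^{-3\alpha R}$ in absolute value. Adding $v$ creates one summand, and there are at most $CR^d$ summands in all. The increment is therefore at most $CR^{2d}e^{-3\alpha R}$, which is smaller than required. ∎

### Proof of Lemma 3.3

By (6) and Lemma 3.2, applied in a large region, $\nabla_v\ell_f\le-2R$ for large $R$.

In Stage 1, $\tilde w(s)=(e^{\beta R}-1)^{|s|}$. We take $F^\eta=F_f^\eta$ and

$$L(s)=|s|\log(e^{\beta R}-1)+\ell_f(s).$$

Conditions $(A_1)$ and $(A_2)$ hold. Here, as below, we drop terms that depend only on $\eta$ and the non-interior points.

For the other stages, we first show that

$$\log w(s)+\log\gamma^\eta_{g,V}(A_s)=L(s)+\text{a negligible function}.\tag{9}$$

In Stages 2, 3 and 4, Lemma 3.2 gives (9) with, respectively,

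$$L=(1-2\beta)R|s|+(1-\beta)\ell_f,\qquad L=|s|\log z,\qquad L=|s|\log z_1-\beta R^{d+1}|V\setminus K(s)|.$$

Each satisfies $(A_1)$ and $(A_2)$. For Stage 4, note that exposed sites lie in empty blocks.

In Stage 5, given $A_s$, the partition function factors over the components $D$ of $V\setminus E(s)$. Extend $\Delta_\beta$ to these components by using $\eta$ outside $V$. Terms of the energy that involve no free site are linear in the potential. Thus, up to a constant,

$$\log\gamma^\eta_{g,V}(A_s)=(1-\beta)\log\gamma^\eta_{f,V}(A_s)+\beta\log\gamma^\eta_{0,V}(A_s)+\sum_D\Delta_\beta(D).$$

Cells farther than $2r$ from $V^c$ cancel against the corresponding terms of $\log w$. All other cells, and their parts in $V$, depend only on non-interior points. So (9) holds with

$$L(s)=|s|\log z_1-R^{d+1}|V\setminus K(s)|+\sum_{D\text{ exposed}}\Delta_\beta(D).$$

Each exposed component lies in one cluster, which gives $(A_1)$.

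If $B(v,R)\subset K(s)$, adding $v$ changes neither the exposed components nor their surroundings. Otherwise the second term increases by at least $R^{d+1}$. The third changes by at most $CR^d$, because the free region and its boundary values change only within $B(v,R)$. This gives $(A_2)$.

*Positivity.* In Stages 2 to 5 we have

$$\nabla_v\log w\ge R.\tag{10}$$

In Stage 2 this follows from $\nabla_v\ell_f\le-2R$. In the later stages, apply (9) in a large region. By (6) and $(A_2)$, the increment is at least $-R+cR^{6/5}-1$.

The increment in (10) depends only on $s\cap B(v,10R)$. Let polymers be the nonempty finite sets connected by steps of length at most $10R$. Two polymers are incompatible if their distance is at most $10R$. Put

$$\zeta_s(\sigma)=(-1)^{|\sigma|}\,\frac{w(s\setminus\sigma)}{w(s)}\,\mathbf 1\{\sigma\subset s\}.$$

Then $\tilde w(s)/w(s)$ is the polymer partition function, and (10) gives $|\zeta_s(\sigma)|\le e^{-R|\sigma|}$. At most $(CR^d)^k$ polymers of size $k$ contain a given site. The Kotecký–Preiss condition therefore holds with $h(\sigma)=|\sigma|$ and $b(\sigma)=R|\sigma|/2$. In particular, $\tilde w>0$.

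Let $G=\log(\tilde w/w)$. Only families incompatible with $\{v\}$ contribute to $\nabla_vG$, so $|\nabla_vG|\le2e^{-R/2}$. Such a family of total size $k$ depends only on $s\cap B(v,10(k+1)R)$. If $s$ and $s'$ agree on $B(v,nR)$, it follows that

$$|\nabla_vG(s)-\nabla_vG(s')|\le4\exp\{-\tfrac R2\max(1,n/10-1)\}.$$

Thus $G$ is negligible. Adding it to (9) completes the proof. ∎

### Proof of Lemma 3.4

We use the swapping argument of van den Berg [2]. Condition on the non-interior points $s^\partial$ and $s'^\partial$. Sample the interior parts $t$ and $t'$ independently.

*Step 1: bonds.* We expand the negligible term by telescoping, as in [13], and introduce bond variables as in [8].

For interior $v$, let $n_v$ be the largest $n$ such that $B(v,nR)$ contains only interior sites. For $v\in t$, define

$$a_{v,n}=\begin{cases}\nabla_vF^{\mathbf 0}\big(t_{<v}\cap B(v,nR)\big),&0\le n\le n_v,\\[2pt] \nabla_vF^\eta\big(s^\partial\cup(t_{<v}\cap B(v,nR))\big),&n>n_v,\end{cases}$$

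where $\mathbf 0$ is the all-zero boundary condition. Set $a_{v,n}=0$ if $v\notin t$ or $n=-1$, and put $\varphi_{v,n}=a_{v,n}-a_{v,n-1}$. Then

$$F^\eta(s)-F^\eta(s^\partial)=\sum_{v,n}\varphi_{v,n},\qquad|\varphi_{v,n}|\le m_n:=Ce^{-\sqrt R-n}.$$

The function $\varphi_{v,n}$ depends on $t$ only in $B(v,nR)$. For $n\le n_v$ it is the same function in both copies.

Write $e^{\varphi_{v,n}}=e^{-m_n}(1+\psi_{v,n})$, so that $0\le\psi_{v,n}\le3m_n$. Given $s$, open the bonds $(v,n)$ independently, with probabilities $\psi_{v,n}/(1+\psi_{v,n})$. The joint weight of $s$ and its open bonds is proportional to

$$\mathbf 1\{s\text{ compatible}\}\;e^{L(s)}\prod_{\text{open}}\psi_{v,n}.\tag{11}$$

Do the same for $s'$. The *ball* of the bond $(v,n)$ is the union of the blocks meeting $B(v,nR)$.

*Step 2: flags.* Flag an interior block if one of the following holds.

(a) It is exceptional in at least one copy.

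(b) No other block within $3R$ is exceptional in either copy, and a point of $s\cup s'$ in the block conflicts with a point of $s\cup s'$ in another block.

The ball of a flag is the union of the blocks within $10R$ of the flagged block.

Each copy is compatible, so a conflict in (b) involves both copies. A flag therefore implies one of four events, according to its type and the copy concerned in that block. Condition on the other copy and on the concerned copy outside the block. We claim that each event then has probability at most $\delta_R$, where $\delta_R\to0$.

By (4), the odds of adding a compatible point $v$ are within a factor $2$ of $e^{\nabla_vL}$.

- In Stages 1 and 2, the block is nonempty with probability at most $2R^de^{-R}$. This covers both types.
- In Stages 4 and 5, (7) leaves at least $cR^d$ sites available for a single point. Each has odds at least $z_1/2$. The block is thus empty with probability at most $C/(z_1R^d)=CR^{-1/(10d)}$.
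- For type (b) in Stages 3 to 5, each site of the block belongs to the set with probability at most $2z_1$. In Stage 3 this is immediate from $(A_2)$. In Stages 4 and 5, the nonempty surrounding blocks already cover $B(v,R)$, so the equality case of $(A_2)$ applies. By (7), a conflict has probability at most $Cz_1R^{d-1/(5d)}=CR^{-1/(10d)}$.

These events depend only on blocks within $3R$. From any $k$ blocks we can select $k/C$ that are more than $3R$ apart. Successive conditioning shows that all $k$ are flagged with probability at most $(\delta'_R)^k$, where $\delta'_R=(4\delta_R)^{1/C}\to0$.

*Step 3: the boundary region.* Call the balls of flags and of open bonds *active*. Let $O_0$ consist of $V^c$ and the blocks within $40R$ of it. Let $O$ be the union of $O_0$ and all active balls joined to it by a chain of intersecting active balls.

Give a flag the size $0$ and a bond $(v,n)$ the size $n$. A ball of size $n$ has diameter at most $(2n+22)R$. If $u\in O\setminus O_0$, there is a chain from $u$ to $O_0$ of distinct flags and bonds, with sizes $n_1,\dots,n_k$ satisfying

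$$\sum_j(2n_j+22)\ge\operatorname{dist}(u,V^c)/R-41.$$

A given chain is active with probability at most the product of $\delta'_R$ over its flags and $3m_n$ over its bonds. After a ball of size $n'$, there are at most $C(n'+1)^d$ choices for a flag and at most $CR^d(n'+1)^d(n+1)^d$ choices for a bond of size $n$.

Weight each chain by $\exp\{\sum_j(2n_j+22)/4\}$. The expected total weight of active chains from $u$ is at most $\sum_{k\ge1}\lambda^k$, where

$$\lambda=C\Big(\delta'_R+R^de^{-\sqrt R}\sum_{n\ge0}(n+1)^{2d}e^{-n/2}\Big).$$

For large $R$ we have $\lambda<1/2$, and Markov's inequality gives (ii).

Linked exceptional blocks have intersecting balls. The $10R$-neighborhood of a non-interior block lies in $O_0$. These two facts give (iii), for both copies.

*Step 4: swapping.* Let $W=O^c$. Exchange between the copies all points in $W$ and all open bonds whose balls lie in $W$. We check that the product of the two weights (11) is unchanged.

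Any conflict in $s\cup s'$ between different blocks lies within $O_0$ or within the ball of one flag. No conflict therefore joins $W$ to $O$, and the new sets are compatible.

The total number of points is unchanged. By (iii) and $(A_1)$, each cluster term either stays in its copy or passes unchanged to the other.

Every open bond has its ball in $O$ or in $W$. In the second case $n\le n_v$, so its factor also passes unchanged to the other copy.

The flags depend only on the unordered pair of contents of each block. Hence the swap preserves the active balls and $O$. It is thus a measure-preserving involution.

It follows that $s\cap W$ and $s'\cap W$ have the same conditional law, given $O$ and both sets on $O$. Replacing $s'\cap W$ by $s\cap W$ leaves the law of $s'$ unchanged and gives (i). Finally, average over the non-interior points. ∎

### Proof of Theorem 3.1

Fix $R$ large enough for the lemmas, and let $r'=6R$. By uniform mixing, the probabilities defining $\ell_f$ are uniform limits of finite-volume probabilities. They are therefore continuous on $\mathcal K$. So the path of Section 3.2 defines a continuous map $H$ with the required endpoints.

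It remains to prove (2) along the path. Let $V$ be a finite union of blocks, and couple $s,s',O$ by Lemma 3.4.

In Stages 1 to 4, the conditional laws of $x$ and $x'$ are Gibbs laws for $f$. Let $Y$ be the union of the blocks within $2R$ of $O$. Outside $Y$, the events $A_s$ and $A_{s'}$ prescribe the same sites and the same values. Sample both configurations on $Y$. The remaining free region is common to both and has the $M$-thick complement $Y\cup E(s)$. By (3), we can complete the coupling so that

$$P(x_u\ne x'_u\mid s,s',O)\le Ce^{-\alpha\operatorname{dist}(u,Y)}.$$

In Stage 5, the values on different components of $V\setminus E(s)$ are conditionally independent. Give $x$ and $x'$ equal values on every component that they share with the same surroundings. Suppose $\operatorname{dist}(u,O)>5R$.

- If $u$ is prescribed or lies in a cell, its value or its cell is determined by the points within $4R$ of $u$. These agree in the two copies.
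- If $u$ is exposed, its block is exceptional. By Lemma 3.4(iii), its whole component and the surroundings of that component agree in the two copies.

Hence $x_u=x'_u$.

By Lemma 3.4(ii) and a union bound, the probability that $O$ comes within $\operatorname{dist}(u,V^c)/2$ of $u$ is exponentially small in $\operatorname{dist}(u,V^c)$. In every stage, therefore,

$$P(x_u\ne x'_u)\le C'e^{-\alpha'\operatorname{dist}(u,V^c)}.$$

The constants $C',\alpha'$ depend on $R$ but are uniform along the path and over $\mathcal K$. Summing over $u\in D$ proves (2) for unions of blocks. For a general region, condition on the sites outside the blocks that it contains. ∎

### Proof of Theorem 3.2

By Lemma 3.1, Theorem 3.1 applies to every compact subset of $\mathcal N_r$. For (i), join both potentials to $0$. Since $\mathcal N_{r'}$ is open in a finite-dimensional space, the path can be replaced by a polygonal one.

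For (ii), let $\phi$ be the given map on the unit sphere, and take its image for $\mathcal K$. The extension sends $y\ne0$ to $H(\phi(y/|y|),1-|y|)$ and sends $0$ to $0$. It is continuous at $0$ because $H$ is uniformly continuous. ∎

### Proof of Corollary 4.1

Take the polygonal path of Theorem 3.2. By Lemma 3.1, (3) holds with common constants on a compact neighborhood of it.

Let $h$ be a potential of range $r'$ with $|h|\le1$. Condition on a square of side $\max(M,2r'+1)$ containing $B(u,r')$, and apply (3) to the rest of $\Lambda$. This shows that the covariance of $h_u$ and $h_v$ decays exponentially in $\|u-v\|$. The variance of $\sum_uh_u$ is thus at most $CN^2$.

Write $\kappa(g)$ for the normalizing constant on $\Lambda$. For potentials $g$ and $g+\delta h$, the logarithm of the second moment in (i) equals

$$\log\kappa(g+2\delta h)-2\log\kappa(g+\delta h)+\log\kappa(g)\le C\delta^2N^2.$$

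Dividing the path into steps of size $c/N$ proves (i).

For (ii), use the coupling (5) with $k=\lfloor m^{1/3}\rfloor$. A single disagreement is removed by $m^2$ of the possible updates. It lies on the boundary of at most $Cm$ others, and each of these creates at most $Ck^2+m^2\varepsilon_k$ disagreements in expectation. For large $m$, the expected Hamming distance therefore contracts by a factor $1-c/N^2$ at each step. Path coupling [5] gives the stated mixing time. ∎
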